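# Covariance Spectrum of Echo State Networks Stabilized by Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network that is chaotic in isolation can be made stable by an external signal. We ask how many linear dimensions its state then occupies. We consider echo state networks with Gaussian couplings of gain $g>1$ and a sigmoid such as $\tanh$, driven by a fixed number of white Gaussian sources strong enough to make the mean field Lyapunov exponent negative. We prove that, in the limit of large size, the variance left after $M$ principal components is $\exp[-(c+o(1))\sqrt{\log M}]$. The constant $c$ is given exactly in terms of the one dimensional mean field recurrence. Throughout this regime the $M$-th covariance eigenvalue is therefore $M^{-1-o(1)}$, whereas for $g<1$ it is $O(M^{-1-\alpha})$ with $\alpha>0$. The asymptotics for $g>1$ also hold, in probability, for $N$ neurons with fixed couplings observed at time $t$, provided $M,t\le N^{1-\epsilon}$ and $t\gg\sqrt{\log M}$.

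## I. Introduction.

A network driven by a signal converts the history of that signal into a point of a high dimensional space. What can be read linearly from this point depends on how its variance is shared among the principal components. In reservoir computing [1], the covariance eigenvalues determine how many independent functions of the input survive the noise of the readout [2,3]. In the visual cortex of the mouse, the eigenvalues have been measured to decay with an exponent close to one [4]. This is the smallest exponent compatible with a finite total variance.

Our aim is to compute this decay for echo state networks, starting from the mean field theory of Massar and Massar [5]. That theory describes the network by the variance of its activation potentials, and we use two of its conclusions. First, a strong source stabilizes a network that would otherwise be chaotic, see also [6]. Second, when there are only a few sources the variance keeps fluctuating in time. We ask what trace these fluctuations leave in the principal components of the stabilized network.

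Covariance spectra have been computed for linear random networks with independent noise on every neuron, see e.g. [7–9], and the participation ratio has been computed for chaotic networks [10]. For non linear echo state networks there are numerical studies, e.g. [11,12]. In [11], exponents like the cortical ones were obtained by tuning the network near the edge of chaos. The infinite network is described by the recurrent kernel of [13], see also [14]. We know of no earlier determination of its eigenvalue decay in the regime where stability is due to the source.

Here we show that, for finitely many white Gaussian sources, the exponent equals one whenever $g>1$ and the mean field Lyapunov exponent is negative. No tuning to the edge of chaos is needed. More precisely, the variance outside the first $M$ components is $\exp[-(c+o(1))\sqrt{\log M}]$, and we identify $c$. One consequence concerns $N$ such neurons read with a fixed amount of noise, at times between $\log N$ and $N^{1-\epsilon}$. Their capacity is $N^{1-o(1)}$, against at most $N^{1-\delta}$ when $g<1$.

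The mechanism is the following. With probability $e^{-O(n)}$ the source stays quiet for $n$ steps, and the network is temporarily chaotic. An input received $k$ steps ago is then resolved to a precision exponentially small in $k$. The number of histories that the network separates thus grows exponentially in $n^2$, while their cost is only exponential in $n$.

Several ingredients of the proof come from earlier work. The importance of fluctuating finite time Lyapunov exponents in driven systems was recognized in [15,16]. The square root law for the area under a random walk excursion, and the optimal excursion, are known for independent increments [17,18]. The link between iterated kernels and branching processes is developed in [19]. For finite networks we use Gaussian conditioning, as in [20].

## II. Echo State Networks and their principal components.

The network has $N$ neurons and a fixed number $K\ge1$ of inputs. It evolves according to
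$$x(t+1)=f(a(t)),\qquad a(t)=Wx(t)+Us(t),\qquad x(0)=0, \tag{1}$$
where $f$ acts on each component. The couplings $w_{ij}\sim N(0,g^2/N)$ and $u_{il}\sim N(0,1)$ are independent and do not change with time. The sources $s_l(t)\sim N(0,\xi^2/K)$, with $\xi>0$, are independent of each other and of the couplings.

The function $f$ is smooth, odd and increasing, with $f'(0)=1$ and $f(\infty)=1$. We assume that $f'$ is strictly decreasing on $(0,\infty)$ and that $\sup|f^{(m)}|\le C^m m!$ for all $m\geq1$. The hyperbolic tangent and the rescaled error function qualify. Constants $C$ may depend on $f,g,\xi,K$ and may change from line to line.

For given couplings, $x(t)$ is an odd function of the source and so has mean zero. We denote by $\mu^{N,t}_1\ge\mu^{N,t}_2\ge\dots$ the eigenvalues of $N^{-1}E_s[x(t)x(t)^{\mathsf T}]$, where the average is over the source only. The residual variance is
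$$R_{N,t}(M)=\sum_{j>M}\mu_j^{N,t}.$$

More generally, let $V(s)$ be a square integrable function of the source with values in a separable Hilbert space, and put
$$R_V(M)=\inf_{\dim \mathcal L\le M}E\,\mathrm{dist}(V,\mathcal L)^2, \tag{2}$$
the infimum being over linear subspaces. This is the sum of all but the $M$ largest eigenvalues of $E[V\otimes V]$. The integral operator with Gram kernel $Q(s,s')=\langle V(s),V(s')\rangle$ has the same non zero eigenvalues, so we also write $R_Q$.

Let $\operatorname{tr}Q=E\,Q(s,s)$ and $\|Q\|_2^2=E\,Q(s,s')^2$, with $s'$ an independent copy of $s$. The triangle inequality gives
$$\big|\sqrt{R_V(M)}-\sqrt{R_{V'}(M)}\big|\le (E\|V-V'\|^2)^{1/2}. \tag{3}$$
The sum of the $M$ largest eigenvalues is the maximum of $\operatorname{tr}(\Pi Q)$ over projections $\Pi$ of rank $M$. Hence
$$R_Q(M)\ge\operatorname{tr}Q-\sqrt M\,\|Q\|_2, \tag{4}$$
$$|R_Q(M)-R_{Q'}(M)|\le|\operatorname{tr}(Q-Q')|+\sqrt M\,\|Q-Q'\|_2. \tag{5}$$
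Finally, $R_Q\ge R_{Q'}$ when $Q-Q'$ is positive semidefinite.

## III. Mean field description.

### A. The collective variable.

We count time backwards from the moment of observation, and call $s_k=s(t-k)\in\mathbb R^K$ the input of age $k\ge1$. With $\zeta$ a standard Gaussian, define
$$F(q)=E f(\sqrt q\,\zeta)^2,\qquad \Lambda(q)=g^2E f'(\sqrt q\,\zeta)^2 .$$
The recurrence of [5] for the variances of $a$ and $x$ reads
$$q_k=g^2\sigma_k^2+|s_k|^2,\qquad \sigma_{k-1}^2=F(q_k). \tag{6}$$
We associate with it the walk
$$\ell_k=\log\Lambda(q_k),\qquad S_k=\ell_1+\dots+\ell_k,\qquad S_0=0 .$$

In the rest of this subsection $g>1$. We have $qF'(q)=E[af(a)f'(a)]$ with $a=\sqrt q\,\zeta$, and $0<af'(a)<f(a)$ for $a>0$. So $F(q)/q$ decreases strictly from 1 to 0, and there is a unique $q_*>0$ with $g^2F(q_*)=q_*$. The Gaussian Poincaré inequality is strict because $f$ is not linear. It gives
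$$q\Lambda(q)>g^2F(q),\qquad\text{and in particular}\quad \Lambda(q_*)>1 . \tag{7}$$

Call a solution of (6) *admissible* if it starts with $g^2\sigma^2\in[q_*,g^2]$. The recurrence preserves this condition. Any solution becomes admissible after an input with $|s_k|^2\ge q_*$.

Since $af'(a)\to0$ at infinity, $qF'/F\le\gamma<1$ on $[q_*,\infty)$. Thus (6) contracts $\log q$ by a factor $\gamma$ at each step. Moreover $\Lambda(q)$ decreases while $\sqrt q\,\Lambda(q)$ increases, so $\log\Lambda$ is $\frac12$-Lipschitz in $\log q$. Consequently there is a unique stationary admissible solution, and two admissible solutions that receive the same inputs on an interval $B$ of ages satisfy
$$\sum_{k\in B}|\ell_k-\ell_k'|\le C . \tag{8}$$
We also have
$$-C-\tfrac12\log(g^2+|s_k|^2)\le\ell_k\le\log g^2. \tag{9}$$

Unless otherwise stated we use the stationary solution. The mean field Lyapunov exponent, for squared distances, is $\lambda=E\ell_1$. We call
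$$g>1,\qquad\lambda<0$$
the **stabilized regime**. Since $\lambda\le E\log\Lambda(|s_1|^2)$, every gain $g>1$ is stabilized when $\xi$ is large enough.

The fluctuations of the walk are described by
$$P(\theta)=\lim_{n\to\infty}\frac1n\log E e^{\theta S_n}.$$
By (8), the sum of the $\ell_k$ over an interval lies within a constant of a function of the inputs in that interval alone. Therefore $\log Ee^{\theta S_n}$, which is finite by (9), is additive in $n$ up to an error $C|\theta|$. So the limit exists, and for any interval $B$,
$$\Big|\log E\big[e^{\theta\sum_{k\in B}\ell_k}\,\big|\,\text{inputs older than }B\big]-|B|\,P(\theta)\Big|\le C|\theta| . \tag{10}$$
The same holds for an admissible solution started from a fixed value.

The function $P$ is convex and $P(0)=0$. Dividing the unconditional form of (10) by $\theta|B|$, and letting $\theta\to0$ and then $|B|\to\infty$, gives $P'(0)=\lambda$.

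Suppose that all inputs obey $|s_k|^2\le v$. The solution started at $g^2\sigma^2=q_*$ then stays below the fixed point $q^{(v)}$ of $q\mapsto g^2F(q)+v$. Hence, for $\theta\ge0$,
$$P(\theta)\ge\log\Pr(|s_1|^2\le v)+\theta\log\Lambda(q^{(v)}).$$
For small $v$ we have $\Lambda(q^{(v)})>1$ by (7), so $P(\theta)\to\infty$. In the stabilized regime $P$ thus has a unique positive zero $\kappa$, and is negative on $(0,\kappa)$. We set
$$J=-\int_0^\kappa P(\theta)\,d\theta,\qquad c=\sqrt{8J/K}. \tag{11}$$
The constant $c$ is positive and finite, and it is determined by the recurrence (6) and the function $\Lambda$.

### B. The infinite network.

We realize the recurrent kernel of [13] as a dynamical system in a separable infinite dimensional Hilbert space $\mathcal H$. Let $\mathcal G$ be the centered Gaussian process on $\mathcal H\oplus\mathbb R^K$ with $E\,\mathcal G(A)\mathcal G(A')=\langle A,A'\rangle$. Identify the $L^2$ space that it generates with $\mathcal H$, and put $\Psi(A)=f(\mathcal G(A))\in\mathcal H$. The infinite network is
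$$A_k=gX_k\oplus s_k,\qquad X_{k-1}=\Psi(A_k). \tag{12}$$
The squared norms $q_k=\|A_k\|^2$ and $\sigma_k^2=\|X_k\|^2$ obey (6). It is convenient to set $s_0=0$, so that $A_0=gX_0\oplus0$.

The map $\Psi$ is smooth, with $D^m\Psi(A)[h_1,\dots,h_m]=f^{(m)}(\mathcal G(A))\prod_i\mathcal G(h_i)$. It satisfies
$$\|D^m\Psi\|\le B_m:=\sup|f^{(m)}|\sqrt{(2m-1)!!},\qquad g^2\|D\Psi(A)\|^2\le\Lambda(\|A\|^2). \tag{13}$$
The first bound is Hölder's inequality. For the second, split $h$ into its parts orthogonal and parallel to $A$. With $q=\|A\|^2$,
$$\|D\Psi(A)h\|^2=\|h_\perp\|^2E f'(\sqrt q\zeta)^2+\|h_\parallel\|^2E[\zeta^2f'(\sqrt q\zeta)^2].$$
The last expectation is at most $Ef'(\sqrt q\zeta)^2$, because $f'(\sqrt q\zeta)^2$ is a decreasing function of $\zeta^2$.

Let $D_n$ be the diameter of the set of states $X_0$ obtained when $X_n$ ranges over the unit ball. We claim that, in the stabilized regime and also for $g<1$, there is $b>0$ with
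$$E D_n^2\le Ce^{-bn}. \tag{14}$$
For $g<1$ this follows at once from (13).

For $g>1$, two admissible states of age $m$ can be joined by a path of length at most $1+\pi$ inside the shell $q_*\le g^2\|X\|^2\le g^2$. Applying (13) and (8) along this path gives
$$\|X_0-X_0'\|^2\le Ce^{S_m}. \tag{15}$$
Take $m=\lfloor n/2\rfloor$. Except with exponentially small probability, some input with age in $(m,n]$ has $|s_k|^2\ge q_*$, and then all states of age $m$ are admissible. For $0<\theta<\min(1,\kappa)$ we have $E\min(1,e^{S_m})\le Ce^{mP(\theta)}$. This proves (14).

By (14), the solutions started at age $n$ converge as $n\to\infty$, almost surely and in $L^2$, to a stationary state $X$. It is odd in the source, hence centered. We denote its covariance eigenvalues by $\mu_M$, and write $R=R_X$.

### C. Results.

**Theorem 1.** *In the stabilized regime, as $M\to\infty$,*
$$R(M)=\exp\big[-(c+o(1))\sqrt{\log M}\,\big],\qquad \mu_M=M^{-1-o(1)},$$
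*where $c$ is given by (11).*

The following proposition is included for comparison.

**Proposition 2.** *If $0<g<1$, there is $\alpha>0$ such that $R(M)\le CM^{-\alpha}$, and hence $\mu_M\le CM^{-1-\alpha}$.*

The next theorem relates the infinite network to (1).

**Theorem 3.** *Assume either $0<g<1$ or the stabilized regime, and fix $\epsilon>0$. There is $\delta>0$ such that, for large $N$ and each $t\le N^{1-\epsilon}$, with probability at least $1-N^{-\delta}$ over the couplings,*
$$\max_{M\le N^{1-\epsilon}}\big|\sqrt{R_{N,t}(M)}-\sqrt{R(M)}\big|\le N^{-\delta}+Ce^{-\delta t}. \tag{16}$$
*In the stabilized regime, both conclusions of Theorem 1 hold in probability for $R_{N,t}(M)$ and $\mu_M^{N,t}$, along any sequence with $M\to\infty$, $t/\sqrt{\log M}\to\infty$ and $M,t\le N^{1-\epsilon}$.*

## IV. Spectrum in the stabilized regime.

This section proves Theorem 1. We will find that an excursion of the walk $S$ with area $\mathcal A$ has probability about $e^{-2\sqrt{J\mathcal A}}$ and occupies about $e^{K\mathcal A/2}$ dimensions.

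### A. Excursions of the walk.

We first adapt to our walk two estimates of the type found in [17,18]. Define the reflected walk $H_k=S_k-\min_{0\le j\le k}S_j$.

**Large areas are rare.** If $T\to\infty$ and $n=O(T)$, then
$$\Pr\Big(\sum_{k=1}^nH_k\ge T^2\Big)\le e^{-2\sqrt J\,T+o(T)}. \tag{17}$$
This also holds for an admissible solution started from a fixed value at age $n$.

To prove it, associate with an interval $I=\{j+1,\dots,j+m\}$ the area
$$\mathcal A_I=\sum_{k\in I}(S_k-S_j).$$
Then $\kappa\mathcal A_I/m=\sum_{i=1}^m\theta_i\ell_{j+i}$, with $\theta_i=\kappa(m+1-i)/m$.

Cut $I$ into $O(\sqrt m)$ blocks of length at most $\sqrt m$, and replace $\theta_i$ by its minimum on each block. Since $\ell_k\le\log g^2$, the original sum exceeds the new one by at most $C\sqrt m$. Apply (10) to the blocks in turn, beginning with the most recent. As $P$ is Lipschitz on $[0,\kappa]$, we get
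$$E\big[e^{\kappa\mathcal A_I/m}\,\big|\,\text{inputs older than }I\big]\le e^{-mJ/\kappa+C\sqrt m}.$$
For $a\ge0$, the conditional probability that $\mathcal A_I\ge a$ is therefore at most
$$e^{-\kappa a/m-mJ/\kappa+C\sqrt m}\le e^{-2\sqrt{Ja}+C\sqrt n}. \tag{18}$$

Now $\sum_kH_k$ is the sum of $\mathcal A_I$ over the maximal intervals on which $H_k>0$. Those of length at most $T^{3/4}$ contribute $O(T^{7/4})$ in all. There are $O(T^{1/4})$ longer ones. Their endpoints, and the integer parts $a_1,a_2,\dots$ of their areas, can be chosen in $e^{O(T^{1/4}\log T)}$ ways.

On the event in (17) we have $\sum_i\sqrt{a_i}\ge(\sum_ia_i)^{1/2}\ge T-o(T)$. Multiplying the bounds (18) and summing over the choices proves (17).

**The optimal excursion.** Put
$$\phi(y)=-P(\kappa(1-y))/\kappa,\qquad 0\le y\le1 .$$
This function is concave and Lipschitz, positive on $(0,1)$ and zero at both ends. Its integral is $J/\kappa^2$. We claim that for every $\epsilon>0$ and all large $n$,
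$$\Pr\Big(\max_{k\le n}|S_k-n\phi(k/n)|\le\epsilon n\Big)\ge e^{-2Jn/\kappa-\epsilon n}. \tag{19}$$

Let $P$ be differentiable at $\theta\in(0,\kappa)$. Under the measure tilted by $e^{\theta S_m}$, Chernoff's bound shows that $S_m/m\to P'(\theta)$ in probability. Undoing the tilt, we get for $\eta>0$ and large $m$
$$\Pr\big(|S_m-mP'(\theta)|\le\eta m\big)\ge e^{-m[\theta P'(\theta)-P(\theta)]-\kappa\eta m-C}.$$
By (8), this event is contained in an event that depends only on $s_1,\dots,s_m$ and on which the deviation is at most $\eta m+C$.

Divide $\{1,\dots,n\}$ into $r$ nearly equal blocks. In block $i$, impose the latter event at a point of differentiability $\theta_i\in\big(\kappa(1-\frac ir),\kappa(1-\frac{i-1}r)\big)$. These $r$ events are independent.

On their intersection, $S_k=n\phi(k/n)+O(n/r+\eta n)$ at the ends of the blocks, because $\phi'(y)=P'(\kappa(1-y))$ almost everywhere and $P'$ is monotone. The same estimate holds inside the blocks, because the increments are bounded above and each block sum is $O(n/r)$.

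The logarithm of the probability of the intersection is at least
$$-\frac n\kappa\int_0^\kappa(\theta P'-P)\,d\theta-O(n/r+\eta n).$$
Integration by parts shows that the integral equals $2J$. Taking $r$ large and $\eta$ small proves (19).

### B. Upper bound on the residual variance.

Fix $\Theta$ with $b\Theta>2\sqrt J$, and let $n=\lceil\Theta T\rceil$ with $T$ large. Let $Y$ be the state $X_0$ obtained from a fixed admissible state of age $n$. In this subsection $A_k$, $S_k$ and $H_k$ refer to that solution. By (14),
$$E\|X-Y\|^2\le Ce^{-2\sqrt J\,T},$$
so by (3) it is enough to approximate $Y$. It is a function of $Kn$ scalar inputs. These lie in the cube $[-T,T]^{Kn}$ except with probability at most $e^{-T^2/C}$.

**Derivatives.** Let $\partial_1,\dots,\partial_m$ be derivatives with respect to scalar inputs, not necessarily distinct, of ages $k_1,\dots,k_m$. We claim that on the cube
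$$\|\partial_1\cdots\partial_mY\|\le T^{C_m}\prod_{i=1}^me^{H_{k_i}/2}. \tag{20}$$
We prove by induction on $|I|$ that, for $i_0\in I\subset\{1,\dots,m\}$ and $0\le j\le\min_{i\in I}k_i$,
$$\|\partial_IA_j\|\le T^{C_{|I|}}\,e^{(S_{k_{i_0}}-S_j)/2}\prod_{i\in I\setminus\{i_0\}}e^{H_{k_i}/2}. \tag{21}$$
Since $S_{k_{i_0}}-S_j\le H_{k_{i_0}}$, the right side is at most $T^{C_{|I|}}\prod_{i\in I}e^{H_{k_i}/2}$. Thus (21) implies (20).

For $|I|=1$, (21) follows from the chain rule and (13). For $|I|\ge2$, the derivative vanishes at $j=\min_{i\in I}k_i$. For smaller $j$,
$$\partial_IA_j=g\sum_{\pi}D^{|\pi|}\Psi(A_{j+1})\big[(\partial_BA_{j+1})_{B\in\pi}\big]\oplus0, \tag{22}$$
where the sum runs over the partitions $\pi$ of $I$.

The partition with a single block contributes at most $e^{(S_{j+1}-S_j)/2}\|\partial_IA_{j+1}\|$. In every other partition, we apply (21) to the block containing $i_0$, and its weaker form to the remaining blocks. On the cube, (9) gives $e^{-\ell_{j+1}}\le CT$. We obtain
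$$e^{S_j/2}\|\partial_IA_j\|\le e^{S_{j+1}/2}\|\partial_IA_{j+1}\|+T^{C'_{|I|}}e^{S_{k_{i_0}}/2}\prod_{i\in I\setminus\{i_0\}}e^{H_{k_i}/2}.$$
Summing over at most $n$ values of $j$ completes the induction.

**Approximation.** Divide the cube into $e^{O(T\log T)}$ small cubes of side at most $1/n$. The function $\log(g^2\sigma^2+|s|^2)$ is Lipschitz in $s$, uniformly over admissible $\sigma$, and (6) contracts $\log q$. So on a small cube each $\ell_k$ varies by $O(1/n)$, and each $H_k$ by $O(1)$.

Keep the small cubes that contain a point with $\sum_kH_k<T^2$. By (17), the others have total probability at most $e^{-2\sqrt JT+o(T)}$.

Fix $\eta>0$, and an integer $m$ with $m\eta>\sqrt J$. Divide each retained cube into boxes whose sides, in the $K$ coordinates of age $k$, are at most $e^{-H_k/2-\eta T}$. Here $H_k$ is evaluated at the chosen point of the cube. The total number of boxes is at most
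$$\exp\big[(K/2+K\eta\Theta+o(1))\,T^2\big].$$

On each box, replace $Y$ by its Taylor polynomial of degree $m-1$. By (20) the error is at most $T^{C''_m}e^{-m\eta T}$. The polynomial takes its values in a space of dimension at most $(Kn+1)^m$.

Use the sum of all these spaces in (2), together with the bound $\|Y\|\le1$ outside the boxes. This gives
$$R(M)\le e^{-2\sqrt JT+o(T)}\qquad\text{when}\quad\log M=(K/2+2K\eta\Theta)\,T^2 .$$
Letting $\eta\to0$, we conclude that
$$\limsup_{M\to\infty}\frac{\log R(M)}{\sqrt{\log M}}\le-\frac{2\sqrt J}{\sqrt{K/2}}=-c. \tag{23}$$

### C. Lower bound on the residual variance.

We must show that the histories separated during an excursion produce linearly independent directions. We do so by extracting a nearly diagonal part from the Gram kernel of $X$.

**A branching process.** Consider two input sequences, the second distinguished by primes, and put
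$$\rho_k=\frac{\langle A_k,A_k'\rangle}{\sqrt{q_kq_k'}},\qquad z_k=\frac{s_k}{\sqrt{q_k}} .$$
Let $c_p(q)$ be the coefficients of $f(\sqrt q\,\zeta)$ in the orthonormal Hermite basis. Since $f$ is odd, $c_0=0$. Mehler's formula and (12) give
$$\rho_k=z_k\cdot z_k'+\sum_{p\ge1}\beta_{k,p}\beta'_{k,p}\,\rho_{k+1}^p,\qquad \beta_{k,p}=\frac{g\,c_p(q_{k+1})}{\sqrt{q_k}}. \tag{24}$$
When the two sequences coincide, all the $\rho_k$ equal 1. Hence
$$\psi_k(y)=|z_k|^2+\sum_{p\ge1}\beta_{k,p}^2\,y^p$$
is a probability generating function. We have $\sum_p pc_p^2=qEf'^2$ and $\sum_p p(p-1)c_p^2=q^2Ef''^2$. The first two factorial moments of $\psi_k$ therefore satisfy
$$m_k=\frac{q_{k+1}}{q_k}\Lambda(q_{k+1}),\qquad m_k^{(2)}\le C\,\frac{q_{k+1}^2}{q_k}.$$

Let $Z_k$ be the branching process with $Z_0=1$ in which generation $k$ reproduces according to $\psi_k$. Given the source, its mean is
$$\bar Z_k=m_0\cdots m_{k-1}=(q_k/q_0)\,e^{S_k}. \tag{25}$$

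Iterating (24) $L$ times gives
$$\rho_0=\sum_{p\ge0}\Gamma_p(s,s')\,\rho_L^p . \tag{26}$$
By the Cauchy–Schwarz inequality, the absolute values of the coefficients in (24) sum to at most 1. So all rearrangements converge absolutely, and $\sum_p|\Gamma_p|\le1$.

Sums and products of Gram kernels are Gram kernels. Hence every term of (26) is one. On the diagonal, $\Gamma_p(s,s)=\Pr(Z_L=p\mid s)$.

**The extracted kernel.** Fix a small $\epsilon>0$, and let $y_1<y_2$ be the two solutions of $\phi(y)=8\epsilon$. Put $L=\lceil y_1n\rceil$ and $L'=\lfloor y_2n\rfloor$, with $n$ large.

Let $\mathcal E$ be the event in (19), intersected with $\{|s_k|\le n\text{ for all }k\le n\}$. The Gaussian tail bound gives
$$\Pr(\mathcal E)\ge e^{-2Jn/\kappa-2\epsilon n}.$$
On $\mathcal E$, for $k<n$, the numbers $q_k^{\pm1}$, $m_k^{\pm1}$ and $m^{(2)}_k$ are at most $n^C$. Define
$$\widetilde Q(s,s')=1_{\mathcal E}(s)\,1_{\mathcal E}(s')\sum_{p\ge e^{6\epsilon n}}\Gamma_p(s,s')\,\rho_L^p .$$
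The kernel $\rho_0$ is the Gram kernel of $X/\|X\|$, and $\|X\|^2\ge q_*/g^2$. Restricting to $\mathcal E$ lowers the residual variance, and so does dropping terms of (26). Thus
$$R(M)\ge (q_*/g^2)\,R_{\widetilde Q}(M). \tag{27}$$
We now estimate the two terms in (4).

**The trace.** Given the source, the branching process satisfies
$$E[Z_{k+1}(Z_{k+1}-1)]=m_k^2\,E[Z_k(Z_k-1)]+m_k^{(2)}\bar Z_k.$$
On $\mathcal E$ we have $S_k\ge-\epsilon n$, and so
$$\frac{E[Z_L^2\mid s]}{\bar Z_L^2}=\frac1{\bar Z_L}+\sum_{k<L}\frac{m_k^{(2)}}{m_k^2\,\bar Z_k}\le n^Ce^{\epsilon n}.$$
Moreover $S_L\ge7\epsilon n$, so that $\bar Z_L/2\ge e^{6\epsilon n}$. The Paley–Zygmund inequality gives $\Pr(Z_L\ge e^{6\epsilon n}\mid s)\ge e^{-2\epsilon n}$ on $\mathcal E$. Therefore
$$\operatorname{tr}\widetilde Q\ge e^{-2Jn/\kappa-4\epsilon n}. \tag{28}$$

**The norm.** Let $d_k=1-|\rho_k|$. We always have $|\widetilde Q|\le1$. If $d_L>e^{-5\epsilon n}$, then
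$$|\widetilde Q|\le(1-d_L)^{e^{6\epsilon n}}\le\exp(-e^{\epsilon n}).$$
It remains to bound the probability that $s,s'\in\mathcal E$ and $d_L\le e^{-5\epsilon n}$. We show that this forces the two sequences to be very close over most of the excursion.

Bounding each product of coefficients in (24) by the mean of the two squares gives
$$|\rho_k|\le\tfrac12\big[\psi_k(|\rho_{k+1}|)+\psi'_k(|\rho_{k+1}|)\big],$$
where the prime still refers to the second sequence. The function $1-\psi_k(1-d)$ increases on $[0,1]$ and is at least $m_kd-m_k^{(2)}d^2/2$. For $s,s'\in\mathcal E$ and $k<n$, it follows that
$$d_k\ge(1-1/n)\sqrt{m_km'_k}\;\min(d_{k+1},e^{-\epsilon n}). \tag{29}$$

For $L\le k\le L'$, define
$$\delta_k=e^{-5\epsilon n}\prod_{i=L}^{k-1}\Big[(1-1/n)\sqrt{m_im_i'}\Big]^{-1}.$$
Both walks satisfy $S_k-S_L\ge n\phi(k/n)-10\epsilon n-C$. In this range of $k$ we also have $\phi(k/n)\ge8\epsilon$. Hence (25) gives
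$$\delta_k\le e^{6\epsilon n-n\phi(k/n)}<e^{-\epsilon n}.$$
Starting from $d_L\le\delta_L$, we deduce from (29) by induction that $d_k\le\delta_k$ for all $L\le k\le L'$.

Now $z_k$ is the $\mathbb R^K$ component of the unit vector $A_k/\sqrt{q_k}$. Consequently
$$\min_\pm|z_k\pm z'_k|^2\le2d_k\le2e^{6\epsilon n-n\phi(k/n)},\qquad L\le k\le L'. \tag{30}$$

Condition on $s$ and on the inputs $s_i'$ with $i>k$. Then $z_k'=s'_k/\sqrt{a+|s_k'|^2}$ for a known $a\in[q_*,g^2]$. The density of $z_k'$ is the Gaussian density of $s_k'$ multiplied by the Jacobian $a^{K/2}(1+|s'_k|^2/a)^{K/2+1}$. It is therefore bounded by a constant.

Integrating over $s'_L,s'_{L+1},\dots,s'_{L'}$ in this order, we find that the probability of (30) is at most
$$\prod_{k=L}^{L'}C\exp\Big[\frac K2\big(6\epsilon n-n\phi(k/n)\big)\Big].$$
Since $\int_{y_1}^{y_2}\phi\ge J/\kappa^2-8\epsilon$, we obtain for large $n$
$$\|\widetilde Q\|_2^2\le\exp\Big[-\frac K2\Big(\frac J{\kappa^2}-15\epsilon\Big)n^2\Big]. \tag{31}$$

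**End of the proof.** Given $M$, choose the smallest $n$ with
$$\log M\le\frac K2\Big(\frac J{\kappa^2}-16\epsilon\Big)n^2.$$
By (31), $\sqrt M\,\|\widetilde Q\|_2\le e^{-K\epsilon n^2/4}$, which is negligible compared with (28). Then (4) and (27) give $R(M)\ge e^{-2Jn/\kappa-5\epsilon n}$. Letting $\epsilon\to0$,
$$\liminf_{M\to\infty}\frac{\log R(M)}{\sqrt{\log M}}\ge-\frac{2J}\kappa\sqrt{\frac{2\kappa^2}{KJ}}=-c .$$
Together with (23), this proves the formula for $R$.

The total variance is at most 1, so $\mu_M\le1/M$. Conversely, let $M'=\lceil M^{1+\eta}\rceil$ with $\eta>0$. The formula for $R$ shows that $R(M')=o(R(M))$, and hence
$$M'\mu_M\ge R(M)-R(M')=M^{-o(1)}. \tag{32}$$
As $\eta$ is arbitrary, $\mu_M=M^{-1-o(1)}$. This proves Theorem 1. ∎

## V. Networks without unstable excursions.

Two variations show that the slow decay comes from the excursions of the collective variable into the region $\Lambda>1$.

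### A. Source of constant amplitude.

Take $g>1$ and $K=1$, and replace the Gaussian source by independent fair signs $s_k=\pm\xi$. The stationary solution of (6) is then a constant $\bar q$. Suppose that $\Lambda(\bar q)<1$. By (15), the state of the infinite network lies within $C\Lambda(\bar q)^{n/2}$ of one of $2^n$ fixed vectors. Thus $R(2^n)\le C\Lambda(\bar q)^n$, and $R$ decays at least as a power of $M$.

### B. Gain below one.

We return to Gaussian sources and prove Proposition 2. Let $Y$ be the state obtained from $X_n=0$. Then $E\|X-Y\|^2\le g^{2n}$.

For a set $I$ of *distinct* scalar inputs, let $k(I)$ be their largest age. Fix $1<\omega<1/g$ and a small $r>0$, and define
$$\mathcal N_j=\sum_{I\ne\emptyset}r^{|I|}\,\omega^{k(I)-j}\sup_s\|\partial_IA_j\| ,$$
where the inputs in $I$ have ages between $j$ and $n$. The sets that contain an input of age $j$ contribute at most $Kr$. For the other sets we use (22).

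In a partition into $m$ blocks, at most $K$ blocks share a given value of $k(B)$. Remove one block with $k(B)=k(I)$. Over the remaining blocks, the sum of $k(B)-j-1$ is then at least $e_m=\sum_{i=0}^{m-2}\lfloor i/K\rfloor$. It follows that
$$\mathcal N_j\le Kr+g\omega\sum_{m\ge1}\frac{B_m\,\omega^{-e_m}}{m!}\,\mathcal N_{j+1}^m,\qquad\mathcal N_n=Kr .$$
Since $e_m\sim m^2/2K$, the series defines an entire function, and its linear coefficient is $g\omega<1$. For small $r$, the right side therefore maps some interval $[0,h]$, with $Kr\le h\le1$, into itself. Hence $\mathcal N_0\le1$ for every $n$, and $\sum_I\sup_s\|\partial_IY\|\le C^n$.

Expand $Y$ in the orthonormal Hermite polynomials of its $Kn$ inputs, with coefficients $\hat Y_d\in\mathcal H$ indexed by the multi-degree $d$. Then
$$\sum_d\|\hat Y_d\|^2\prod_i(1+d_i)=\sum_I(\xi^2/K)^{|I|}\,E\|\partial_IY\|^2\le C_1^n .$$
Keep the terms with $\prod_i(1+d_i)\le(2C_1)^n$. The mean square error is at most $2^{-n}$. The number of terms kept is at most
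$$(2C_1)^{2n}\sum_d\prod_i(1+d_i)^{-2}\le C_2^n,$$
where $C_2$ may be taken to be an integer. By (3), $R(C_2^n)\le2(2^{-n}+g^{2n})$. This gives $R(M)\le CM^{-\alpha}$. The bound on the eigenvalues follows from $M\mu_{2M}\le R(M)$. ∎

## VI. Finite networks.

### A. Comparison with the infinite network.

We prove Theorem 3. Fix two deterministic input sequences of length $t\le N/2$, and run (1) on both with the same couplings.

Apply the Gram–Schmidt procedure to $x(1),x'(1),x(2),x'(2),\dots$, choosing a new unit vector by a fixed rule whenever a state lies in the span already obtained. This produces orthonormal vectors $b_1,\dots,b_{2t}$. Each $b_j$ is determined by $U$ and $Wb_1,\dots,Wb_{j-1}$.

By rotation invariance, the vectors $\sqrt N\,Wb_j/g$ and the columns of $U$ form an $N\times(2t+K)$ matrix $G$ of independent standard Gaussians. At each time $\tau<t$ we can write $a(\tau)=Gv$ and $a'(\tau)=Gv'$, where
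$$v\cdot v'=g^2\,x(\tau)\cdot x'(\tau)/N+s(\tau)\cdot s'(\tau),$$
and similarly for $|v|^2$ and $|v'|^2$.

The vectors $v,v'$ depend on $G$, so we need a uniform law of large numbers. With $G_i$ the rows of $G$, put
$$\Delta=\sup_{v,v'}\Big|\frac1N\sum_{i=1}^Nf(G_i\cdot v)f(G_i\cdot v')-E\,f(G_1\cdot v)f(G_1\cdot v')\Big| .$$
We have $f(a)=\int\operatorname{sgn}(a-u)\,\tfrac12f'(u)\,du$, and $f'/2$ is a probability density. So $\Delta$ is bounded by the corresponding supremum over products of two signs of affine functions. This class has VC dimension $O(t)$.

For a class of VC dimension $d$, the expected uniform deviation of empirical means is at most $C\sqrt{d/N}$ [21, Theorem 8.3.23]. Its variance is $O(1/N)$ by the Efron–Stein inequality. Therefore
$$E\Delta^2\le Ct/N. \tag{33}$$

It follows that the $2\times2$ Gram matrix of $x/\sqrt N$ and $x'/\sqrt N$ obeys the same recursion as that of two solutions of (12), up to an error $\Delta$ in each entry. By Gaussian interpolation this recursion is Lipschitz, uniformly in the inputs, because $f,f',f''$ are bounded. Starting from equal Gram matrices, the discrepancy after $n$ steps is thus at most $C_3^n\Delta$.

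Choose $\eta>0$ with $\eta\log C_3\le\epsilon/8$, and set $n=\min(t,\lfloor\eta\log N\rfloor)$. Let $y$ be the state at time $t$ of the finite network when all but the last $n$ inputs are replaced by zero. Let $Y$ be the state of the infinite network started from $X_n=0$. We compare in turn $x(t)$ with $y$, $y$ with $Y$, and $Y$ with $X$.

First, if $n=t$ then $y=x(t)$. Otherwise we apply the comparison above to the last $n$ steps of the pair $(x,y)$. By (14) and (33), averaging over both couplings and source,
$$E\,|x(t)-y|^2/N\le ED_n^2+4C_3^nE\Delta\le CN^{-b\eta}+CN^{-3\epsilon/8}.$$

Second, we apply the comparison to $y(s)$ and $y(s')$. Only $n$ steps are involved, so (33) holds with $n$ in place of $t$. For every $s,s'$ and large $N$,
$$E_{W,U}\big|\,y(s)\cdot y(s')/N-\langle Y(s),Y(s')\rangle\big|^2\le N^{-1+\epsilon/2}.$$
Using this on and off the diagonal in (5) gives
$$E_{W,U}\max_{M\le N^{1-\epsilon}}\big|R_{y/\sqrt N}(M)-R_Y(M)\big|\le2N^{-\epsilon/4}.$$

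Third, $E\|X-Y\|^2\le Ce^{-bn}$ by (14). Combining the three estimates by (3) and Markov's inequality proves (16).

Along the sequences in the last part of the theorem, the right side of (16) is $o(\sqrt{R(M)})$ by Theorem 1. This gives the formula for $R_{N,t}(M)$. For small $\eta'>0$, it also holds at $M'=\lceil M^{1+\eta'}\rceil$, by (16) with $\epsilon/2$ in place of $\epsilon$. The argument of (32) then gives the eigenvalues. ∎

### B. Capacity with a noisy readout.

Suppose that each $x_i(t)$ is read with independent additive noise of mean zero and fixed variance $\nu^2>0$. For each element of an orthonormal basis of functions of the source, take the fraction of its mean square that the best linear readout reproduces. The sum of these fractions is the total capacity [2,3]. By least squares and Parseval's identity it equals
$$\mathcal C_{N,t}=\sum_j\frac{N\mu_j^{N,t}}{N\mu_j^{N,t}+\nu^2}\le N .$$

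**Corollary 4.** *Fix $\epsilon,\nu>0$, and let $N\to\infty$ with $\log N\le t\le N^{1-\epsilon}$. In the stabilized regime, $\mathcal C_{N,t}=N^{1-o(1)}$ in probability. If $0<g<1$, there is $\delta>0$ such that $\mathcal C_{N,t}\le N^{1-\delta}$ with probability tending to one.*

In the first case, take $M=\lfloor N^{1-\eta}\rfloor$ with $\eta>0$ arbitrarily small. Theorem 3 gives $\mu_M^{N,t}\ge1/N$ with probability tending to one, and then $\mathcal C_{N,t}\ge M/(1+\nu^2)$.

In the second case, use $\mathcal C_{N,t}\le M+NR_{N,t}(M)/\nu^2$ with $M=\lfloor\sqrt N\rfloor$. Proposition 2 and (16) bound $R_{N,t}(M)$ by a negative power of $N$. ∎

## VII. Conclusion.

We have determined the tail of the covariance spectrum of large echo state networks with gain $g>1$ that are stabilized by finitely many white Gaussian sources. The one dimensional recurrence of [5] suffices to compute it. The slope of $P$ at the origin is the Lyapunov exponent, and the area of the negative part of $P$ gives the constant in the residual variance.

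The network thus has two distinct thresholds. The mean field onset of chaos moves to higher gain as the source grows. The threshold above which the eigenvalue exponent equals one stays at $g=1$, however strong the source, because a Gaussian source is occasionally quiet.

These results are asymptotic, and we have not estimated the $o(1)$ terms. When $c$ is large the tail carries very little variance, and it may be visible only in very large networks. We have also not treated the case $g=1$, the case $\lambda\ge0$, or finite networks at times beyond $N^{1-\epsilon}$.
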